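# The Lipschitz Constant of a Deep Gaussian Network: Sharp Estimates with Biases and Near-Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a deep neural network (DNN) is used to measure expressiveness and to certify robustness and stability. For Gaussian weights, Zhou and Schoellig bounded its expectation by a product of spectral norms. We lower the exponential rate of this bound for every 1-Lipschitz activation, and we determine the true order for ReLU and leaky ReLU. Consider such a network with $d\ge2$ inputs, $m$ outputs, $L$ hidden layers of width $n$, and arbitrary symmetric biases. After an explicit normalization, its Lipschitz constant has order $\sqrt m+\sqrt{d\log(eL)}$ as soon as $n\gtrsim dL\log(eL)$. Matching bounds for deep networks were known for scalar ReLU networks without biases and with $n\gtrsim dL^6\log(eL)$. With biases, the known bounds left a gap growing with both depth and width. Our upper bound extends to every width, and the power of $L$ in our width condition is optimal.

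## 1. Introduction

Lipschitz constants enter robustness guarantees for classifiers and stability conditions for controllers that contain a DNN. They are hard to compute for a given network, so it is useful to know what the architecture alone implies about them. Networks with independent Gaussian weights are a natural model for this question, and they are also a standard starting point for training.

Zhou and Schoellig (2019) showed that the expected Lipschitz constant of such a network grows by at most a factor $2\sigma_w\sqrt n$ per hidden layer, where $\sigma_w^2$ is the weight variance. Later work has mostly concerned scalar ReLU networks, scaled so that each layer preserves squared length on average. Buchanan et al. (2021) obtained the upper bound $C\sqrt{d\log n}$ for wide networks without biases. Geuchen et al. (2023) obtained a lower bound $c\sqrt d$ and an upper bound $C^L\sqrt{Ld\log(n/d)}$. Dick et al. (2026) treat wide tanh networks on a cube.

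The strongest ReLU results we know of are due to Dirksen et al. (2026). Without biases, they prove that the order is $\sqrt{d\log(eL)}$ when $n\gtrsim dL^6\log(eL)$. For wide networks with biases drawn from a fixed symmetric sub-exponential law with bounded density, they place the Lipschitz constant between $c\sqrt{d\log(eL)}$ and $C\sqrt d\,(\sqrt L+\sqrt{\log n})$. This leaves open whether biases change the order, and what happens at smaller widths.

We show that symmetric biases do not change the order, with no assumption on their size, tails or density. We also reduce $L^6$ to $L$ in the width condition, for the lower bound as well as the upper bound. The main tool is a sign symmetry that bounds a sum over all linear regions of a network by an expectation over a single independent activation pattern.

## 2. Preliminaries

We study networks $f:\mathbb R^d\to\mathbb R^m$ given by

$$h_0(x)=x,\qquad z_l(x)=W_lh_{l-1}(x)+b_l,\qquad h_l(x)=\varphi(z_l(x))\quad(1\le l\le L),$$

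$$f(x)=W_{L+1}h_L(x)+b_{L+1}.$$

Every hidden layer has width $n$, so there are $N=nL$ hidden neurons. The weights are independent $\mathcal N(0,\sigma_w^2)$ variables, and $\varphi$ acts coordinatewise. The biases are called *symmetric* if they are independent of the weights and their joint law is unchanged when any one coordinate changes sign. Zero biases and independent symmetric biases are examples.

For $\alpha\in[-1,1)$, let $\varphi_\alpha(t)=a_+t$ for $t>0$ and $\varphi_\alpha(t)=a_-t$ for $t\le0$, where $(a_+,a_-)=(1,\alpha)$. This family contains ReLU, leaky ReLU and the absolute value. Put

$$\kappa=\sigma_w\sqrt{n(1+\alpha^2)/2},\qquad k=d\log(eL).$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\rho(f)$ for the Euclidean Lipschitz constant of $f$ on $\mathbb R^d$. Positive constants $c,C$ may change from line to line. They are absolute unless they carry the subscript $\alpha$.

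## 3. The Lipschitz Constant as a Function of the Architecture

This section states the results. The proofs are in Appendices A–C.

### 3.1 A Bound for All 1-Lipschitz Activations

At constant width, Theorem 2 of Zhou and Schoellig (2019) reads

$$\mathbb E\rho(f)\le\sigma_w^2(\sqrt n+\sqrt d)(\sqrt n+\sqrt m)\,(2\sigma_w\sqrt n)^{L-1}.\tag{1}$$

The base $2$ can be lowered without any further hypothesis.

**Theorem 1 (General Activations).** *For every 1-Lipschitz $\varphi$ and arbitrary biases,*

$$\mathbb E\rho(f)\le5\,\sigma_w^2(\sqrt n+\sqrt d)(\sqrt n+\sqrt m)\,(\beta\sigma_w\sqrt n)^{L-1},$$

*where $\beta=\sqrt{\tfrac83\log4}<1.93$. If $\varphi$ is nondecreasing, one may take $\beta=\sqrt{\tfrac83\log3}<1.72$.*

The proof maximizes over all possible slopes of the neurons, as in Combettes and Pesquet (2020). To find the true order, we must take into account which slopes actually occur together.

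### 3.2 Sharp Estimates Based on Sign Symmetry

Let $\varphi=\varphi_\alpha$. A *pattern* is a vector $s=(s_{l,i})\in\{\pm1\}^N$. Freezing the slopes according to $s$ gives the affine maps

$$h_0^s(x)=x,\qquad z_l^s=W_lh_{l-1}^s+b_l,\qquad h_l^s=D_l^sz_l^s,\qquad D_l^s=\operatorname{diag}(a_{s_{l,i}})_{i\le n}.$$

The linear part of $h_l^s$ is $A_l^s=D_l^sW_l\cdots D_1^sW_1$, with $A_0^s=I$.

The *cell* of $s$ is the open convex set on which $s_{l,i}z^s_{l,i}>0$ for all $l,i$. On this set the frozen and true networks agree. Let $\mathcal S$ be the set of patterns with a nonempty cell, and let $\mathcal S_\xi$ be the set of those whose cell meets the line $\mathbb R\xi$.

For $\omega\in\{\pm1\}^N$, put $E_0=I$ and $E_l=\operatorname{diag}(\omega_{l,i})_i$. The *sign flip* $T_\omega$ acts on the hidden parameters $\mathcal P=(W_l,b_l)_{l\le L}$ by

$$(W_l,b_l)\mapsto(E_lW_lE_{l-1},\,E_lb_l).$$

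Finally, let $\Phi(N,d)=\sum_{j\le d}\binom Nj$.

**Lemma 2 (Sign Symmetry).** *Assume that the biases are symmetric. Let $F(s,\mathcal P)\ge0$ be measurable, with $F(s,T_\omega\mathcal P)=F(s,\mathcal P)$ for all $s,\omega$. Let $S$ be a uniform random pattern independent of $\mathcal P$. Then*

$$\mathbb E\sum_{s\in\mathcal S}F(s,\mathcal P)\le\Phi(N,d)\,\mathbb EF(S,\mathcal P).$$

*Moreover, $\mathbb E\,\#\mathcal S_\xi\le N+1$ for every fixed $\xi\neq0$.*

The choice $F=1$ gives a global counterpart of the region counts of Hanin and Rolnick (2019). Sign flipping goes back at least to Wendel (1962), and its use at one fixed input of a DNN is standard (Hanin and Nica, 2020). Lemma 2 applies to all inputs at once.

#### 3.2.1 Upper Bound

**Theorem 3 (Upper Bound at Every Width).** *Let $\varphi=\varphi_\alpha$ and let the biases be symmetric. There is an absolute constant $C$ such that, for all $d,m,n,L\ge1$, the number*

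$$U=C\,\sigma_w\kappa^L\left(\sqrt m+\sqrt{d\log(eL)}\right)\exp\left(C\sqrt{\frac{dL\log(eL)}{n}}\right)$$

*satisfies $\mathbb E\rho(f)\le U$ and $\mathbb P(\rho(f)>U)\le4e^{-k}$.*

Thus the exponential growth rate in depth is at most $\kappa$, even when the width is held fixed.

#### 3.2.2 Lower Bound

**Theorem 4 (Lower Bound at Near-Linear Width).** *Let $\varphi=\varphi_\alpha$, $d\ge2$ and $n\ge C_\alpha dL\log(eL)$. For arbitrary biases,*

$$\rho(f)\ge c_\alpha\,\sigma_w\kappa^L\left(\sqrt m+\sqrt{d\log(eL)}\right)$$

*with probability at least $1-2e^{-c_\alpha k}$. The same lower bound holds for $\mathbb E\rho(f)$.*

Together, the two theorems give our main conclusion.

**Corollary 5 (Sharp Order).** *Under the assumptions of Theorem 4, and with symmetric biases,*

$$\boxed{\;\mathbb E\rho(f)\asymp_\alpha\sigma_w^{L+1}\left(\frac{(1+\alpha^2)\,n}{2}\right)^{L/2}\left(\sqrt m+\sqrt{d\log(eL)}\right).\;}$$

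*If $m=1$ and inputs are measured in the $\ell^p$-norm, $1\le p\le\infty$, the same holds with the right side multiplied by $d^{\max(0,\,1/2-1/p)}$.*

#### 3.2.3 Comparison with Earlier Bounds

The results improve on Dirksen et al. (2026) in three ways.

- *Biases.* The factor $\sqrt L+\sqrt{\log n}$ becomes the optimal $\sqrt{\log(eL)}$, for every $\ell^p$-norm. The density and tail assumptions are removed.
- *Width.* The bounds match for $n\gtrsim dL\log(eL)$, in place of $n\gtrsim dL^6\log(eL)$. Theorem 3 needs no width condition.
- *Architecture.* Vector outputs and all activations $\varphi_\alpha$ are covered.

## 4. Examples

The following table evaluates the exponential rate in depth of each bound, in units of $\sigma_w\sqrt n$.

| Bound | Activation | Rate |
|---|---|---|
| Equation (1) | 1-Lipschitz | 2 |
| Theorem 1 | 1-Lipschitz | 1.923 |
| Theorem 1 | 1-Lipschitz, nondecreasing | 1.712 |
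| Theorems 3 and 4 | ReLU, symmetric biases | $1/\sqrt2$ |

Because of its prefactor, Theorem 1 is smaller than (1) once $L\ge42$, or once $L\ge12$ in the nondecreasing case.

In the control example of Zhou and Schoellig (2019), one has $m=d$, and stability is certified by comparing $\rho(f)$ with a threshold determined by the plant. Under the assumptions of Corollary 5, the outcome of this test is governed by $\sigma_w\kappa^L\sqrt{d\log(eL)}$. With the probabilities stated above, the test passes if the threshold is a large multiple of this number and fails if it is a small multiple.

## 5. Discussion of the Assumptions

Theorem 3 needs some assumption on the biases. If $b_l=t^l(1,\dots,1)$ and $t$ is large enough, every neuron is active near the origin, and the Jacobian there is $W_{L+1}\cdots W_1$. For ReLU and $n\ge L$, this matrix has expected norm at least $c\,2^{L/2}\sigma_w\kappa^L\sqrt m$.

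The same comparison shows that the lower bound conjectured by Zhou and Schoellig (2019), which is the size of this product, fails for deep ReLU networks with symmetric biases. For very wide networks, this already follows from Dirksen et al. (2026).

Theorem 4 needs a width that grows almost linearly with depth.

**Proposition 6 (Narrow Networks).** *If $\varphi=\varphi_\alpha$, the biases are symmetric, and $n\le cL/(d\log(eL))$, then $\mathbb E\rho(f)\le\sigma_w\kappa^L\sqrt m\,(eL)^{-d}$.*

For fixed $d$, the width condition is therefore optimal up to a factor $\log^2(eL)$. We do not show that its dependence on $d$ is optimal, or that the values of $\beta$ in Theorem 1 are optimal.

## 6. Conclusion

We determined the order of the Lipschitz constant of Gaussian ReLU and leaky ReLU networks with symmetric biases, down to widths nearly linear in the depth. Apart from the scale $\kappa^L$, depth contributes only through $\sqrt{\log(eL)}$, and the biases have no effect on the order. For general 1-Lipschitz activations, we showed that the product of spectral norms always overestimates the exponential rate.

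## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.
- P. L. Combettes, J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*, 2020.
- J. Dick, M. Feischl, F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, revised version, 2026.
- P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.
- P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.
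- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
- B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.
- S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.
- T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.*, 1975.
- S. Zhou, A. P. Schoellig. An analysis of the expressiveness of deep neural network architectures based on their Lipschitz constants. arXiv:1912.11511, 2019.

## Appendix A. Proofs of Theorem 1 and Lemma 2

### A.1 Standard Tools

Throughout, $g$ denotes a standard Gaussian vector. For (T1), see Zaslavsky (1975). For the other facts, see Vershynin (2018).

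**(T1)** Any $N$ affine functions on $\mathbb R^d$ attain at most $\Phi(N,d)\le(e(1+N/d))^d$ sign vectors with no zero entry.

**(T2)** For $0<r\le1$, the unit sphere and the unit ball of $\mathbb R^j$ have $r$-nets of size at most $(1+2/r)^j$. The norm $\|A\|$ is at most twice the maximum of $|Au|$ over a $\frac12$-net of the sphere.

**(T3)** Suppose an $n\times j$ matrix, $j\le n$, has independent centred isotropic rows with sub-Gaussian norms bounded by an absolute constant. Then its singular values lie within $C(\sqrt j+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$. A standard Gaussian $i\times j$ matrix has expected norm at most $\sqrt i+\sqrt j$.

**(T4)** If $H$ is $R$-Lipschitz, then $\mathbb Ee^{t(H(g)-\mathbb EH(g))}\le e^{t^2R^2/2}$ for all real $t$. Each one-sided deviation of size $Rt$ from the mean therefore has probability at most $e^{-t^2/2}$.

**(T5)** Let $T\subset\mathbb R^n$ lie in the centred ball of radius $R$, and put $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$.

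- (Chevet–Gordon) A standard Gaussian $m\times n$ matrix $G$ satisfies $\mathbb E\sup_{y\in T}|Gy|\le w(T)+R\sqrt m$.
- (Dudley) If $M(T,\varepsilon)$ is the covering number of $T$, then $w(T)\le C\int_0^{2R}\sqrt{\log M(T,\varepsilon)}\,d\varepsilon$.
- (Sudakov) If $T$ is $\varepsilon$-separated, then $w(T)\ge c\varepsilon\sqrt{\log\#T}$.

### A.2 Proof of Theorem 1

Taking difference quotients of $\varphi$ gives

$$f(x)-f(x')=W_{L+1}D_LW_L\cdots D_1W_1(x-x'),$$

where the $D_l$ are diagonal with entries in $[-1,1]$, or in $[0,1]$ if $\varphi$ is nondecreasing. By convexity in each $D_l$,

$$\rho(f)\le\|W_{L+1}\|\,\|W_1\|\,M,\qquad M=\max\|D_LW_L\cdots D_2W_2\|,$$

with the maximum taken over diagonal entries in $\{-1,1\}$, respectively $\{0,1\}$. The three factors are independent.

Let $Z=4$, respectively $Z=3$, and put $p=2n\log Z$. Since $\mathbb Ee^{3g_1^2/8}=2$, we have $\sum_D\mathbb Ee^{3|Dg|^2/8}=Z^n=e^{p/2}$. The inequality $t^p\le(4p/(3e))^{p/2}e^{3t^2/8}$ for $t\ge0$ then gives

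$$\sum_D\mathbb E|Dg|^p\le(4p/3)^{p/2}=(\beta\sqrt n)^p.$$

For fixed $y$, the vector $W_ly$ has the law of $\sigma_w|y|g$. Bound the maximum by a sum, apply (T2), and integrate one layer at a time. This yields

$$\mathbb EM^p\le2^p5^n(\beta\sigma_w\sqrt n)^{p(L-1)}.$$

Since $2\cdot5^{n/p}<5$, the theorem follows from Jensen's inequality and (T3). ∎

### A.3 Proof of Lemma 2

Fix $s$. Diagonal matrices commute, so induction on $l$ gives

$$z_l^s(x;T_\omega\mathcal P)=E_lz_l^s(x;\mathcal P),\qquad h_l^s(x;T_\omega\mathcal P)=E_lh_l^s(x;\mathcal P).$$

Hence $s\in\mathcal S(T_\omega\mathcal P)$ exactly when the $N$ affine functions $z^s_{l,i}(\cdot\,;\mathcal P)$ attain the sign vector $(\omega_{l,i}s_{l,i})$. By (T1), this happens for at most $\Phi(N,d)$ values of $\omega$.

Each $T_\omega$ preserves the law of $\mathcal P$ and the value of $F$. Averaging over $\omega$ therefore gives

$$\mathbb E\big[\mathbf 1_{s\in\mathcal S}F(s,\mathcal P)\big]\le2^{-N}\Phi(N,d)\,\mathbb EF(s,\mathcal P).$$

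Summing over $s$ proves the first claim. For the second, restrict the affine functions to $\mathbb R\xi$ and take $F=1$. ∎

## Appendix B. Proofs of the Upper Bounds for $\varphi_\alpha$

### B.1 Reductions

**Normalization.** Divide the slopes by $\sqrt{(1+\alpha^2)/2}$, the hidden weights by $\sigma_w\sqrt n$, and the output weights by $\sigma_w$. Rescale the biases accordingly. By positive homogeneity, this divides $f$ by $\sigma_w\kappa^L$. So, here and in Appendix C, we assume that

$$a_+^2+a_-^2=2,\qquad (W_l)_{ij}\sim\mathcal N(0,1/n)\ \ (l\le L),\qquad G:=W_{L+1}\text{ is standard Gaussian}.$$

**General position.** Add independent $\mathcal N(0,t^2)$ noise to every bias. The biases remain symmetric. As $t\to0$ the networks converge pointwise, and $\rho$ is lower semicontinuous under pointwise convergence. By Fatou's lemma, it suffices to prove Theorem 3 and Proposition 6 for the perturbed networks.

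For these networks, almost surely $z^s_{l,i}(0)\ne0$ for all $s,l,i$. The cells therefore cover $\mathbb R^d$ outside finitely many hyperplanes, none of which contains the origin. Consequently,

$$\rho(f)=\max_{s\in\mathcal S}\|GA_L^s\|=\sup_{y\in T}|Gy|,\qquad T=\{A_L^su:s\in\mathcal S,\ |u|\le1\}.$$

On a fixed line $\mathbb R\xi$, the cells cut out intervals that cover all but finitely many points. Almost surely, *the patterns of consecutive intervals differ in only one neuron*. Indeed, fix $s$ and two distinct neurons $(l,i)$ and $(l',i')$ with $l\le l'$. The function $z^s_{l,i}$ has at most one zero on the line, and it does not involve $b_{l',i'}$. That bias has a conditional density and enters $z^s_{l',i'}$ additively. So the two functions almost surely have no common zero on the line.

Put

$$q=k+d\log(1+n/d).$$

Then $q\ge k\ge\max(d,\log(eL))$, and $\Phi(N,d)\le e^q$ by (T1).

### B.2 Proof of Theorem 3: Moderate Width

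For a fixed unit vector $y$, the variable $|D_l^SW_ly|^2$ is an average of $n$ independent copies of $a^2g_1^2$, where $a$ is $a_+$ or $a_-$ with equal probability. Since $a^2\le2$ and $\mathbb Ea^2=1$, every integer $j\ge1$ satisfies

$$\mathbb E(a^2g_1^2)^j\le2^{j-1}(2j-1)!!\le\prod_{i=0}^{j-1}(1+5i).$$

The right side is the $j$th moment of a Gamma variable with shape $1/5$ and scale $5$. Expanding the power of the average and comparing with a sum of $n$ such variables gives

$$\mathbb E|D_l^SW_ly|^{2j}\le\prod_{i=0}^{j-1}(1+5i/n)\le e^{5j(j-1)/(2n)}.$$

Let $R=\max_{s\in\mathcal S}\|A_L^s\|$. The norm $\|A_L^s\|$ is invariant under sign flips. Lemma 2, (T2) and the independence of the layers give

$$\mathbb ER^{2j}\le e^q\,4^j\,5^d\,e^{5Lj(j-1)/(2n)}.$$

Put $\zeta=\sqrt{qL/n}$ and choose $j=\lceil q/\zeta\rceil$. Using Markov's inequality for the second estimate, we obtain

$$(\mathbb ER^{2j})^{1/(2j)}\le2e^{3\zeta},\qquad\mathbb P(R>2e^{4\zeta})\le e^{-2q}.\tag{2}$$

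Condition on the hidden layers. Each function $g\mapsto|(A_L^s)^\top g|$, $s\in\mathcal S$, is $R$-Lipschitz and has mean at most $R\sqrt d$. By (T4) and (T5),

$$\mathbb E_G\,\rho(f)\le RY,\qquad Y=\sqrt m+\sqrt d+\sqrt{2\log\#\mathcal S}.\tag{3}$$

Lemma 2 gives $\mathbb E\,\#\mathcal S\le e^q$. Hence

$$(\mathbb EY^2)^{1/2}\le\sqrt m+3\sqrt q,\qquad\mathbb P(\#\mathcal S>e^{2q})\le e^{-q}.\tag{4}$$

By Cauchy–Schwarz, $\mathbb E\rho(f)\le2e^{3\zeta}(\sqrt m+3\sqrt q)$. Since $\rho(f)$ is $R$-Lipschitz as a function of $G$, estimates (2)–(4) and (T4) also give $\rho(f)\le Ce^{4\zeta}(\sqrt m+\sqrt q)$ with probability at least $1-3e^{-q}$.

Let $C_0$ be a large absolute constant, to be fixed below. If $n\le d(eL)^{C_0}$, then $q\le(C_0+2)k$, and Theorem 3 follows.

### B.3 Proof of Theorem 3: Large Width

Now let $\lambda=n/d>(eL)^{C_0}$, and put $\eta=\sqrt{q/n}$. For $C_0$ large enough,

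$$q\le3d\log\lambda,\qquad\eta^2\le\lambda^{-1/2}\le(eL)^{-C_0/2}.\tag{5}$$

In particular, $L\eta$ is as small an absolute constant as we wish.

We apply Dudley's inequality to $T$, as do Geuchen et al. (2023) and Dirksen et al. (2026). The latter also compare Jacobians by counting sign changes, and the use of sparse vectors in such comparisons appears in Allen-Zhu et al. (2019). Here Lemma 2 makes the estimates uniform over the cells. It also controls the patterns along entire lines, which is what removes the dependence on the biases.

**Step 1: all patterns in $\mathcal S$ are regular.** Let $V_l^s$ be the linear span of $h_l^s(\mathbb R^d)$. It has dimension at most $d+1$ and contains the range of $A_l^s$. Let $B_l^s=D_L^sW_L\cdots D_{l+1}^sW_{l+1}$, with $B_L^s=I$. Write $P_J$ for the projection onto a set $J$ of coordinates.

Call $s$ *regular* if the following hold for all $1\le l\le L$ and all nonzero $y\in V_{l-1}^s$, with suitable absolute constants $C,c_0$.

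- **(R1)** $|D_l^sW_ly|\le(1+\frac1{2L})|y|$ and $|D_l^s(W_ly+b_l)|\ge(1-\frac1{2L})|y|$.
- **(R2)** $|P_JW_ly|\le C\big((\#J/n)^{1/4}+\eta\big)|y|$ for every $J$.
- **(R3)** $\#\{i:|(W_ly+b_l)_i|\le t|y|/\sqrt n\}\le(t+C\eta)n$ for every $t>0$.
- **(R4)** $|B_l^sv|\le2|v|$ for every $v$ with at most $c_0n/L^3$ nonzero coordinates.

Regularity is invariant under sign flips. We show that, for the independent pattern $S$, each property fails at a given $l$ with probability at most $e^{-5q}$. Then $S$ is irregular with probability at most $4Le^{-5q}\le e^{-2q}$, and Lemma 2 gives

$$\mathbb P(\text{some }s\in\mathcal S\text{ is irregular})\le e^{-q}.\tag{6}$$

Condition on the biases and on the weights and signs before layer $l$. Then $V=V_{l-1}^S$ is fixed. Write $D=D_l^S$, $W=W_l$ and $b=b_l$.

*Property (R1).* By (T3), the singular values of $DW|_V$ lie within $C\eta$ of $1$, except with probability $\frac12e^{-5q}$. Let $v$ be the unit vector in the direction of $Db$, with $v=0$ if $Db=0$. Projecting onto $v^\perp$ gives

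$$|DWy+Db|\ge|DWy|-|\langle Dv,Wy\rangle|.$$

Given $D$, the functional $y\mapsto\langle Dv,Wy\rangle$ on $V$ has independent centred Gaussian coefficients of variance at most $2/n$. By (T4), its norm is at most $C\eta$, except with probability $\frac12e^{-5q}$. Now (R1) follows from (5).

*Property (R2).* For $\#J=j\ge1$, facts (T3) and (T4) give

$$\sqrt n\,\|P_JW|_V\|\le\sqrt j+\sqrt{d+1}+t$$

except with probability $e^{-t^2/2}$. Take $t^2/2=2j\log(en/j)+5q$. There are at most $(en/j)^j$ sets of size $j$, so the total failure probability is at most $e^{-5q}\sum_{j\ge1}e^{-j}\le e^{-5q}$. To conclude, use $\sqrt{x\log(e/x)}\le Cx^{1/4}$ on $(0,1]$.

*Property (R3).* Put $J(y,\tau)=\{i:|(Wy+b)_i|\le\tau\}$. A slight increase of $\tau$ leaves this set unchanged. It is therefore determined by a strict sign vector of the $2n$ affine functions $\tau\pm(Wy+b)_i$ on $V\times\mathbb R$. By (T1), for each $W$ there are at most $\Phi(2n,d+2)\le e^{6q}$ such sets.

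The rows of $W$ are independent. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\sup_{y,\tau}\big|\#J(y,\tau)-\mathbb E\,\#J(y,\tau)\big|\le C\sqrt{nq}.$$

Changing one row changes the supremum by at most $1$. By the bounded differences inequality, the supremum is at most $C\sqrt{nq}=C\eta n$, except with probability $e^{-5q}$. Finally, $(Wy)_i$ is Gaussian with variance $|y|^2/n$, so $\mathbb E\,\#J(y,t|y|/\sqrt n)\le tn$ for every $b$.

*Property (R4).* Let $j=\lfloor c_0n/L^3\rfloor$; we may assume $j\ge1$. For each coordinate subspace of dimension $j$, apply (T3) to its successive images under the later layers, with $t=c_1\sqrt n/L$. If $c_0$ and $c_1$ are small, each layer expands these images by at most $1+\frac1{2L}$, except with total probability

$$2L\exp\big(j\log(en/j)-c_1^2n/L^2\big).$$

Choose $c_0$ so small that $j\log(en/j)\le c_1^2n/(2L^2)$. Since $n/L^2=q/(L\eta)^2$, the probability is at most $e^{-5q}$ when $C_0$ is large. This proves (6).

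**Step 2: covering the patterns.** Let $\mathcal E$ be the event that $\#\mathcal S\le e^{2q}$ and every $s\in\mathcal S$ is regular. By (4) and (6), $\mathbb P(\mathcal E^c)\le2e^{-q}$. On $\mathcal E$, property (R1) gives

$$\|A_l^s\|\le2,\qquad|h_l^s(x)|\ge|x|/2\qquad(s\in\mathcal S,\ l\le L,\ x\in\mathbb R^d).\tag{7}$$

By (R2), the matrices $W_lA_{l-1}^s$ have norm at most $C$. So every true preactivation map $z_l$ is $C$-Lipschitz.

For $r\in\{\frac12,\frac14,\dots\}$, fix an $r$-net $\Xi_r$ of the unit sphere in $\mathbb R^d$ with at most $(3/r)^d$ points. Define

$$K=\sum_r r\,(r/3)^d\sum_{\xi\in\Xi_r}\frac{\#\mathcal S_\xi}{N+1}.$$

Lemma 2 gives $\mathbb EK\le1$.

For each $\xi\in\Xi_r$, list $\mathcal S_\xi$ in order along the line. Split the list into consecutive blocks of length $\lfloor\sqrt r\,n\rfloor+1$, the last possibly shorter, and keep one pattern from each block. By B.1, patterns in one block differ in at most $\sqrt r\,n$ neurons. The set $\mathcal R_r\subset\mathcal S$ of all kept patterns satisfies

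$$\#\mathcal R_r\le\sum_{\xi\in\Xi_r}\Big(1+\frac{\#\mathcal S_\xi}{\sqrt r\,n}\Big)\le(3/r)^d\big(1+2LKr^{-3/2}\big).\tag{8}$$

We claim that, on $\mathcal E$ and for $r\ge\eta^2$, *every $s\in\mathcal S$ differs from some $s'\in\mathcal R_r$ in at most $C\sqrt r\,n$ neurons of each layer.*

To see this, take $x\ne0$ in the cell of $s$. There is a point $x'$ that lies in a cell and on a line $\mathbb R\xi$ with $\xi\in\Xi_r$, such that $|x-x'|\le2r|x|$. Fix $l$ and put $y=h_{l-1}^s(x)$. By (7), $y\ne0$ and

$$|z_l(x)-z_l(x')|\le Cr|y|.$$

If neuron $(l,i)$ has different signs at $x$ and $x'$, then

$$|z_{l,i}(x)|\le\sqrt{r/n}\,|y|\qquad\text{or}\qquad|z_{l,i}(x)-z_{l,i}(x')|>\sqrt{r/n}\,|y|.$$

By (R3), the first alternative holds for at most $(\sqrt r+C\eta)n$ indices. The second holds for at most $Crn$ indices. Passing from the pattern of $x'$ to the kept pattern of its block proves the claim.

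**Step 3: covering the Jacobians.** Work on $\mathcal E$. Given $0<\varepsilon\le1$, let $r$ be the largest dyadic number with $r\le c_2(\varepsilon/L)^8$, where $c_2$ is a small absolute constant.

Suppose first that $r\ge\eta^2$. For $s,s'$ as in the claim,

$$A_L^s-A_L^{s'}=\sum_{l=1}^LB_l^{s'}(D_l^s-D_l^{s'})W_lA_{l-1}^s.$$

Each diagonal difference has norm at most $2$ and at most $C\sqrt r\,n\le c_0n/L^3$ nonzero entries. Apply (R4) to $s'$, and apply (R2) and (7) to $s$. This gives

$$\|A_L^s-A_L^{s'}\|\le CLr^{1/8}\le\varepsilon.$$

Suppose instead that $r<\eta^2$. Then we keep all of $\mathcal S$, since (5) gives

$$\log\#\mathcal S\le2q\le6d\log\lambda\le12d\log(1/r).$$

In both cases, using (8) in the first, $\{A_L^s:s\in\mathcal S\}$ has an $\varepsilon$-net in spectral norm of log-cardinality at most $Cd\log(eL/\varepsilon)+\log(1+K)$. Combining it with an $\varepsilon$-net of the unit ball of $\mathbb R^d$ gives

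$$\log M(T,3\varepsilon)\le Cd\log(eL/\varepsilon)+\log(1+K).$$

**Step 4: conclusion.** On $\mathcal E$ we have $R\le2$, so (T5) gives

$$\mathbb E_G\,\rho(f)\le2\sqrt m+C\sqrt k+C\sqrt{\log(1+K)}.\tag{9}$$

Also, $\mathbb P(K>e^k)\le e^{-k}$. By (T4), it follows that $\rho(f)\le C(\sqrt m+\sqrt k)$, except with probability $2e^{-q}+2e^{-k}\le4e^{-k}$.

For the expectation, (9) and $\mathbb EK\le1$ give $\mathbb E[\rho(f)\mathbf 1_{\mathcal E}]\le C(\sqrt m+\sqrt k)$. By (5), we have $\zeta\le1$ and $j\ge2$ in (2). Hölder's inequality with (2)–(4) therefore gives

$$\mathbb E[\rho(f)\mathbf 1_{\mathcal E^c}]\le(\mathbb ER^4)^{1/4}(\mathbb EY^2)^{1/2}\,\mathbb P(\mathcal E^c)^{1/4}\le C(\sqrt m+\sqrt q)e^{-q/4}\le C\sqrt m.$$

This completes the proof of Theorem 3. ∎

### B.4 Proof of Proposition 6

For $g\in\mathbb R^n$, the ratio $\mathbb E|g|/\sqrt n$ is less than $1$ and equals $1-\frac1{4n}+O(n^{-2})$. It is therefore at most $e^{-c_3/n}$ for an absolute $c_3>0$. Jensen's inequality over the signs gives

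$$\mathbb E|D_l^SW_ly|\le\mathbb E|W_ly|\le e^{-c_3/n}|y|.$$

Bound $\|GA_L^s\|$ by the sum of the lengths of its $d$ columns, integrate over $G$, and apply Lemma 2. This gives

$$\mathbb E\rho(f)\le d\sqrt m\,e^{q-c_3L/n}.$$

If $n\le cL/k$ with $c=\min(1,c_3/4)$, then $q\le2k$ and $c_3L/n\ge4k$. Since $d\le e^k$, we obtain $\mathbb E\rho(f)\le\sqrt m\,e^{-k}$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

Let $f^0$ be the network with its biases removed. Since $f^0(x)=\lim_{t\to\infty}f(tx)/t$, we have $\rho(f)\ge\rho(f^0)$, and the same holds for any norm on the inputs. We may therefore assume that the biases vanish.

This reduction and the use of Sudakov's inequality come from Dirksen et al. (2026), who apply the latter to finite differences. We work with tangent vectors and show that their distance has nonnegative drift whenever it is small. Martingale control across layers is used by Buchanan et al. (2021). Matzberger and Prochno (2026) estimate a difference of two lengths more accurately than either length, as we do in Step 3.

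**Step 1: the test points.** Fix a unit vector $u$ and a unit vector $e_0\perp u$. By comparison of volumes, the ball of radius $5\cdot10^{-5}$ in $e_0^\perp$ contains $(5L)^{d-1}$ points at mutual distance at least $10^{-5}/L$. Lift them to the unit sphere by $y\mapsto y+\sqrt{1-|y|^2}\,e_0$. The resulting set $X$ satisfies $k/2\le\log\#X\le2k$. For distinct $x,x'\in X$,

$$|\langle x,u\rangle|\le10^{-4},\qquad10^{-5}/L\le|x-x'|\le2\cdot10^{-4}.\tag{10}$$

Fix such a pair. Let $D_l$ be the diagonal matrix of slopes at input $x$, and define

$$h_0=x,\quad v_0=u,\qquad h_l=D_lW_lh_{l-1},\quad v_l=D_lW_lv_{l-1}.$$

Define $D_l',h_l',v_l'$ in the same way from $x'$, again with $v_0'=u$. Let $\theta_l$ be the angle between $h_l$ and $h_l'$. Put

$$\delta_l=|h_l-h_l'|^2,\qquad\Delta_l=|v_l-v_l'|^2,$$

$$\gamma=1-a_+a_-=\frac{(1-\alpha)^2}{1+\alpha^2}\in(0,2],\qquad\varepsilon=10^{-7}\gamma.$$

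**Step 2: the drifts.** Write $\mathbb E_l$ for expectation given the first $l$ layers, and suppose that $h_l,h_l'\ne0$. Define

$$Q_l=\mathbb E_g\big[gg^\top\mathbf 1_{\langle g,h_l\rangle\langle g,h_l'\rangle<0}\big].$$

For a row $g$ of the next layer, average the product of the slopes at the two inputs over $g$ and $-g$. The result is $1$ if the two signs agree and $1-\gamma$ otherwise. Thus, for vectors $y,y'$ determined by the first $l$ layers,

$$\mathbb E_l\langle D_{l+1}W_{l+1}y,\;D_{l+1}'W_{l+1}y'\rangle=\langle y,y'\rangle-\gamma\,y^\top Q_ly'.\tag{11}$$

If the same diagonal matrix is used in both factors, the last term is absent.

For $0<\theta_l<\pi$, let $e_\pm$ be the unit vectors along $h_l/|h_l|\pm h_l'/|h_l'|$. Integration in polar coordinates gives the following formula, which also underlies Hand and Voroninski (2018):

$$Q_l=\frac{\theta_l}{\pi}I-\frac{\sin\theta_l}{\pi}\big(e_+e_+^\top-e_-e_-^\top\big),\qquad\|Q_l\|\le\frac{2\theta_l}{\pi}.\tag{12}$$

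For $\theta_l\in\{0,\pi\}$, the second term is zero. In particular,

$$h_l^\top Q_lh_l'=-\frac{|h_l||h_l'|}{\pi}(\sin\theta_l-\theta_l\cos\theta_l).$$

We have $0\le\sin\theta-\theta\cos\theta=\int_0^\theta t\sin t\,dt\le\theta(1-\cos\theta)$, and

$$\delta_l=(|h_l|-|h_l'|)^2+2|h_l||h_l'|(1-\cos\theta_l).\tag{13}$$

Hence (11) gives

$$-\frac{\gamma\theta_l}{\pi}\delta_l\le\mathbb E_l\delta_{l+1}-\delta_l\le0,\qquad\mu_l:=\mathbb E_l\Delta_{l+1}-\Delta_l=2\gamma\,v_l^\top Q_lv_l'.\tag{14}$$

**Step 3: the fluctuations.** Consider the eight processes

$$|h_l|^2,\quad|h_l'|^2,\quad|v_l|^2,\quad|v_l'|^2,\quad\langle h_l,v_l\rangle,\quad\frac{|h_l|^2-|h_l'|^2}{\sqrt{\delta_0}},\quad\frac{\delta_l}{\delta_0},\quad\Delta_l.$$

By (11), the first six have zero drift as long as $h_l,h_l'\ne0$. The martingale part of a process $Z_l$ is $\sum_{j=1}^l(Z_j-\mathbb E_{j-1}Z_j)$. Let $\tau$ be the first time at which one of the eight martingale parts exceeds $\varepsilon$ in absolute value.

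By induction, for $l<\tau$ the four squared norms lie in $[1-\varepsilon,1+\varepsilon]$, and (14) gives $\delta_l\le2\delta_0$. For such $l$, each next martingale increment is an average of $n$ conditionally independent centred variables with sub-exponential norm at most $C$. Indeed, before centring, each summand is bounded by a sum of products of absolute values of two Gaussian variables of bounded variance. For the sixth and seventh processes, this uses

$$|\varphi(\langle g,h_l\rangle)-\varphi(\langle g,h_l'\rangle)|\le\sqrt2\,|\langle g,h_l-h_l'\rangle|.$$

The conditional moment generating function of each increment is therefore at most $e^{Ct^2/n}$ for $|t|\le cn$. Apply Chernoff's bound to the martingales stopped at $\min(\tau,L)$, with $|t|$ a small multiple of $\varepsilon n/L$. This gives

$$\mathbb P(\tau\le L)\le16\exp(-c\varepsilon^2n/L).\tag{15}$$

**Step 4: if $\tau>L$, then $\Delta_L\ge\varepsilon$.** By (10), (13) and $\delta_l\le2\delta_0$, we have $\theta_l\le10^{-3}$ for all $l\le L$. We first show that

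$$\Theta:=\sum_{l=0}^{L-1}\theta_l\ge5\cdot10^{-6}.\tag{16}$$

We may assume that $\Theta\le1/4$. Then (14) gives $\delta_l/\delta_0\ge1-\varepsilon-4\Theta/\pi\ge1/2$. The sixth process starts at $0$, so $\big||h_l|-|h_l'|\big|\le\varepsilon\sqrt{\delta_0}$. By (13),

$$\delta_0/2\le\varepsilon^2\delta_0+(1+\varepsilon)\theta_l^2.$$

Hence $\theta_l\ge\sqrt{\delta_0}/2$ for every $l$, and (16) follows from (10).

Next, (12) and (14) give $|\mu_l|\le3\theta_l\le0.003$. Suppose that $\theta_l>0$. We have $|\langle h_l,v_l\rangle|\le10^{-4}+\varepsilon$, and $e_+$ is within $\theta_l/2$ of $h_l/|h_l|$. So $|\langle e_+,v_l\rangle|\le|v_l|/2$. If also $\Delta_l\le0.01$, then

$$v_l^\top Q_lv_l'\ge v_l^\top Q_lv_l-\|Q_l\|\,|v_l|\sqrt{\Delta_l}\ge\frac{\theta_l}{\pi}\Big(\frac34|v_l|^2-\frac15|v_l|\Big)\ge\frac{\theta_l}{2\pi}.$$

Thus $\mu_l\ge\gamma\theta_l/\pi\ge0$ whenever $\Delta_l\le0.01$. This is trivially true when $\theta_l=0$ as well. There are now two cases.

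- If $\Delta_l\le0.01$ for all $l<L$, then $\Delta_L\ge\gamma\Theta/\pi-\varepsilon\ge\varepsilon$ by (16).
- Otherwise, let $j<L$ be the last index with $\Delta_j>0.01$. The drift at $j$ is at least $-0.003$, and all later drifts are nonnegative. The martingale part changes by at most $2\varepsilon$ between $j$ and $L$. So $\Delta_L\ge0.007-2\varepsilon\ge\varepsilon$.

**Step 5: conclusion.** There are at most $e^{4k}$ pairs in $X$. If $n\ge C_\alpha kL$, then (15) shows that, with probability at least $1-e^{-k}$, we have $\tau>L$ for every pair. On this event the vectors $v_L(x)$, $x\in X$, are $\sqrt\varepsilon$-separated and have lengths in $[1/2,2]$.

On the same event every $h_l(x)$ is nonzero, so almost surely no preactivation vanishes at a point of $X$. The network is then differentiable at these points, with $\partial_uf(x)=Gv_L(x)$. Consequently,

$$\rho(f)\ge H:=\max_{x\in X}|Gv_L(x)|.$$

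Sudakov's inequality, applied to the first row of $G$, gives $\mathbb E_GH\ge c\sqrt{\varepsilon k}$. A single point of $X$ gives $\mathbb E_GH\ge c\sqrt m$. Thus $\mathbb E_GH\ge c_\alpha(\sqrt m+\sqrt k)$ on an event of probability at least $1/2$, which proves the bound in expectation.

The function $H$ is $2$-Lipschitz in $G$. By (T4), $H\ge\frac12\mathbb E_GH$, except with conditional probability $e^{-c_\alpha k}$. This proves Theorem 4. ∎

**Proof of Corollary 5.** The Euclidean statement follows from Theorems 3 and 4. For the $\ell^p$ upper bound, use $|x|\le d^{\max(0,\,1/2-1/p)}\|x\|_p$.

For the lower bound, the $\ell^p$-Lipschitz constant is at least $H/\|u\|_p$, and the unit vector $u$ above was arbitrary. Take a coordinate vector if $p\le2$, and take $u=d^{-1/2}(1,\dots,1)$ if $p\ge2$. ∎
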